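# An entropy threshold for posterior consistency in hidden Markov models under total variation support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Olsson and Roueff derive posterior consistency for partially observed Markov models from the consistency of approximate maximum likelihood estimators and one of two conditions on the prior. The second condition is designed for hidden Markov models whose transition density may vanish. We show that it can hold only if the observations are i.i.d., and we determine when it can be replaced by topological support.

Fix a dominated hidden Markov model whose state process is ergodic in total variation. Suppose that its emission densities are positive and have pairwise finite Rényi divergences of some order above one. Consider compact families through this model with the same emissions, transition kernels continuous in total variation, and consistent approximate maximum likelihood estimators. The posterior is consistent for all such families, and all proper priors charging every neighborhood of the truth, if and only if the observations have finite relative entropy rate with respect to i.i.d. sampling from each emission law. For additive Gaussian noise, this means finite variance. When the condition fails, inconsistency occurs with the uniform prior on an interval. A binary example shows that the positive result can fail when the observations act back on the hidden state.

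## 1. Introduction

Let $Z_n=(X_n,Y_n)$ be a Markov chain of which only $Y_n$ is recorded. Its kernel $Q_\theta$ depends on a parameter $\theta\in\Theta$. Given a prior $\lambda$ and the likelihood $p_\theta(Y_{1:n})$, the posterior is
$$
\lambda_n(A)=\frac{\int_A p_\theta(Y_{1:n})\,\lambda(d\theta)}{\int_\Theta p_\theta(Y_{1:n})\,\lambda(d\theta)}.
$$
It is *consistent* if $\lambda_n\Rightarrow\delta_{\theta_\star}$ almost surely under the true parameter $\theta_\star$. Consistency plainly requires $\theta_\star$ to lie in the support of $\lambda$. We ask when nothing more need be required of the prior.

### 1.1. Previous work

Douc, Olsson and Roueff [6] control the numerator of the posterior by the consistency of approximate maximum likelihood estimators (AMLEs), which is known in great generality [4]. For the denominator they follow [2, 13] and require that, for every $\delta>0$, the prior charge $\{\Delta\le\delta\}$, where
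$$
\Delta(\theta)=\mathbb E\,\mathrm{KL}\big(Q_{\theta_\star}(Z_0,\cdot)\,\|\,Q_\theta(Z_0,\cdot)\big).
$$
This is their condition (B4). It can fail in elementary models. If $X_{n+1}=\theta X_n+\zeta_{n+1}$ with uniform innovations, then $\Delta(\theta)=\infty$ for every $\theta\ne\theta_\star$.

They therefore offer a second condition for hidden Markov models (HMMs) with emission densities $g_\theta$ and stationary state laws $\pi^X_\theta$. This condition, (C3), replaces $\Delta$ by
$$
\overline\Delta(\theta)=\iint \mathrm{KL}\big(g_{\theta_\star}(x,\cdot)\,\|\,g_\theta(x',\cdot)\big)\,\pi^X_{\theta_\star}(dx)\,\pi^X_\theta(dx').
$$
It underlies their Theorem 2, and their Proposition 5 is meant to verify it. All our references to [6] concern the arXiv version.

Other Bayesian results treat finite state spaces [8, 18], impose strong mixing [12], or assume control of the divergence rate of the observations [15]. The limiting log-likelihood is continuous in $\theta$ under uniform Doeblin and regularity conditions [5]. Under local Doeblin conditions, [3] proves upper semicontinuity, whereas the denominator needs lower semicontinuity.

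For i.i.d. mixtures, it is well known that moment conditions turn weak support of the mixing prior into Kullback–Leibler support [16, 19]. Our positive result is a Markov counterpart of this fact, for total variation support.

### 1.2. Our approach

We bound the likelihood from below by keeping only some hidden paths. They follow the true dynamics over long blocks, and the blocks are joined by short bridges. We construct the bridges from the ergodicity of the true chain alone. Their cost is integrable when the data are not infinitely less likely under a single emission law than under the truth. If that condition fails, suitable truncations of the hidden chain lose likelihood at a superexponential rate, which yields the converse.

In summary, we

- bound $\overline\Delta$ from below, showing that (C3) forces i.i.d. observations;
- prove consistency for continuous HMM families under a finite entropy condition, with no quantitative assumption on the prior;
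- construct an inconsistent family through every true model violating that condition, provided the emission laws have finite Rényi divergences;
- show that feedback from the observations can destroy the result even for binary data.

Section 2 states the results and Section 3 gives examples. Section 4 proves a general continuity theorem, Section 5 contains the remaining proofs, and Section 6 concludes.

## 2. Partially observed Markov models under total variation support

### 2.1. Setting

The state space $\mathsf X$ and the observation space $\mathsf Y$ are standard Borel, and $\Theta$ is a compact metric space. The kernel $Q_\theta$ has a finite, jointly measurable density $q_\theta$ with respect to a product $\mu\otimes\nu$ of $\sigma$-finite measures. The likelihood $p_\theta$ is computed from an arbitrary fixed law $\eta$ for $Z_0$. Priors are probability measures, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

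We write $Q_\star,q_\star$, and so on, for objects at $\theta_\star$. We assume that $Q_\star$ has an invariant law $\pi$, with first marginal $\pi^X$. Let $\mathbb P$ be the law of the two-sided stationary chain, and let $p_\star$ denote the *stationary* density of the observations. Set
$$
L_n(\theta)=\frac{p_\theta(Y_{1:n})}{p_\star(Y_{1:n})},\qquad
h(\theta)=\operatorname*{ess\,sup}_{\mathbb P}\ \limsup_{n\to\infty}\Big(-\frac1n\log L_n(\theta)\Big).
$$
Since $L_n(\theta)$ is a nonnegative supermartingale, $h\ge0$.

We label the assumptions as in [6].

**(B2)** For every closed $A\not\ni\theta_\star$, $\ \limsup_n\sup_{\theta\in A}n^{-1}\log L_n(\theta)<0$ $\mathbb P$-a.s.

This is the form of AMLE consistency given in [6, Proposition 9].

**(B3)** $q_\theta>0$ for all $\theta$.

**(C1–2)** $q_\theta(z,z')=k_\theta(x,x')g_\theta(x',y')$, where $k_\theta$ is the density of a Markov kernel $K_\theta$ and $g_\theta>0$ is an emission density.

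**(C4⋆)** $\|K_\star^n(x,\cdot)-\pi^X\|\to0$ for every $x$.

The last condition is (C4) of [6], imposed at $\theta_\star$ only. Under either (B3), or (C1–2) and (C4⋆), we use three known facts.

**(F1)** The law of $(Z_0,Z_n)$ tends to $\pi\otimes\pi$ in total variation [10, Chapter 13]. Hence every nonzero power of the shift is ergodic.

**(F2)** At $\theta_\star$, the laws of $Y_{1:\infty}$ under all initial distributions are equivalent ([6, Lemmas 12 and 14], the latter based on [17]). Thus $L_n(\theta_\star)$ has a positive finite limit, and almost sure statements about the posterior need only be proved under $\mathbb P$.

**(F3)** For a positive probability density $f$ on $\mathsf Y$, Barron's theorem [1] gives
$$
\frac1n\log\frac{p_\star(Y_{1:n})}{\prod_{i=1}^n f(Y_i)}\longrightarrow\lim_n\frac1n\mathrm{KL}\big(\mathbb P_{Y_{1:n}}\,\|\,f^{\otimes n}\big)\in[0,\infty]\qquad\mathbb P\text{-a.s.}
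$$

### 2.2. Main results

**A lower bound for $\overline\Delta$.** Let $I(X_0;Y_0)$ be the mutual information under $\mathbb P$.

**Proposition 1.** *In an HMM family with stationary laws $\pi_\theta^X$, we have $\overline\Delta(\theta)\ge I(X_0;Y_0)$ for every $\theta$. If (C3) holds for some prior, then the observations are i.i.d. under $\mathbb P$.*

Thus [6, Theorem 2] covers no model with dependent stationary observations. Moreover, [6, Proposition 5] is false: a smooth two-state family with positive transition matrices and distinct Gaussian emissions satisfies its hypotheses but not (C3). Its proof takes $\overline\Delta(\theta_\star)$ to be zero.

**The threshold for HMMs.** The relevant quantity is
$$
D(x)=\lim_n\frac1n\mathrm{KL}\big(\mathbb P_{Y_{1:n}}\,\|\,g_\star(x,\cdot)^{\otimes n}\big).
$$
Superadditivity and convexity of relative entropy give
$$
\mathrm{KL}\big(\mathbb P_{Y_0}\|g_\star(x,\cdot)\big)\le D(x)\le\int\mathrm{KL}\big(g_\star(x',\cdot)\|g_\star(x,\cdot)\big)\,\pi^X(dx').\tag{1}
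$$
We use the following continuity assumption.

**(T)** As $\theta\to\theta_\star$, $\|K_\theta(x,\cdot)-K_\star(x,\cdot)\|\to0$ for every $x$, and
$$
\mathbb E\log^+\frac{g_\star(x,Y_0)}{g_\theta(x,Y_0)}\to0\quad\text{for $\pi^X$-a.e. }x.
$$

The second part resembles a condition in [18]. It is void when the emission density is known.

**Theorem 2.** *Assume (C1–2), (C4⋆), (T), and $D(x)<\infty$ for $\pi^X$-a.e. $x$. Then $h(\theta)\to0$ as $\theta\to\theta_\star$. If (B2) also holds, the posterior is consistent for every prior with $\theta_\star$ in its support and every true initial distribution.*

By (1), it suffices that $\overline\Delta(\theta_\star)$ be *finite*. The first assertion needs no mixing rate, and the chains with $\theta\neq\theta_\star$ may be transient.

For the converse we assume that the emission laws are comparable.

**(R)** For all $x,x'$ there is $s>0$ such that $\int g_\star(x,y)^{1+s}g_\star(x',y)^{-s}\,\nu(dy)<\infty$.

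**Theorem 3.** *Let $(K_\star,g_\star)$ be any HMM satisfying (C1–2), (C4⋆) and (R), with $D(x_0)=\infty$ for some $x_0$. There are $\mu$-dominated kernels $(K_\theta)_{\theta\in[0,1]}$ with $K_0=K_\star$ such that, with $g_\theta=g_\star$ and $\theta_\star=0$:*

1. *$\theta\mapsto K_\theta(x,\cdot)$ is continuous in total variation for every $x$;*
2. *$K_\theta$ is uniformly ergodic for each $\theta>0$;*
3. *(B2) holds;*
4. *under the uniform prior, $\lambda_n([0,1/2])\to0$ exponentially fast, almost surely.*

*These assertions hold for every $\eta$ and every true initial distribution.*

Together, the two theorems give an exact criterion.

**Corollary 4.** *For a true HMM satisfying (C1–2), (C4⋆) and (R), the following are equivalent.*

- (a) *$D(x)<\infty$ for every $x$.*
- (b) *The posterior is consistent for every family through this model satisfying (C1–2), (T) and (B2), and every prior with $\theta_\star$ in its support.*
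- (c) *The same holds for those families with known emissions, $\Theta=[0,1]$ and the uniform prior.*

**Remark.** Assumption (R) cannot be omitted from Theorem 3. Take two states, positive transition probabilities, and known emissions, one Gaussian and one Cauchy. Then $D=\infty$ at the Gaussian state. However, (T) gives $K_\theta\ge(1-o(1))K_\star$, and hence $h(\theta)\to0$.

**Models with feedback.** For a finite observation space there is no moment obstruction. The outcome then depends on whether the observations can force the hidden transitions.

**Theorem 5.**

(i) *Let $\mathsf Y$ be finite. Assume (B2), (B3), and $\|Q_\theta(z,\cdot)-Q_\star(z,\cdot)\|\to0$ for every $z$ as $\theta\to\theta_\star$. Then every prior with $\theta_\star$ in its support gives a consistent posterior.*

(ii) *There is a model with $\mathsf X=\mathbb N$, $\mathsf Y=\{0,1\}$, $\Theta=[0,1]$ and $\theta_\star=0$ that satisfies these assumptions except (B3), and in which the posterior under the uniform prior converges almost surely to $\delta_1$. In this model:*

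- *the true observations are fair coin tosses;*
- *from every state and for every $\theta$, each symbol has probability at least $1/8$;*
- *the chains are $V$-geometrically ergodic with $V$ and constants independent of $\theta$.*

## 3. Examples

### 3.1. Standard emission laws

In each row below, (R) holds, and condition (a) of Corollary 4 is equivalent to the moment condition. The hidden chain is any dominated chain satisfying (C4⋆).

| Emission | Moment condition | Test function $\varphi(y)$ |
|---|---|---|
| $Y=X+\xi$, standard Gaussian $\xi$ | $\mathbb EX_0^2<\infty$ | $y^2/4$ |
| $Y=X+\xi$, standard Laplace $\xi$ | $\mathbb E\lvert X_0\rvert<\infty$ | $\lvert y\rvert/2$ |
| $Y=X+\xi$, Student $\xi$ with $d$ degrees of freedom | $\mathbb E\log(1+\lvert X_0\rvert)<\infty$ | $\frac d2\log(1+\lvert y\rvert)$ |
| $Y=e^{X/2}\xi$, standard Gaussian $\xi$ | $\mathbb E(e^{X_0}+X_0^-)<\infty$ | $y^2/4+\frac12\log^-\lvert y\rvert$ |
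| $Y\sim\mathrm{Poisson}(X)$, $X>0$ | $\mathbb EX_0\log^+X_0<\infty$ | $\frac12y\log^+y$ |

Condition (R) holds for Laplace and Student noise because the density ratios are bounded. In the other rows it follows by direct integration with small $s$.

For sufficiency, fix $x$. As a function of $x'$, $\mathrm{KL}(g_\star(x',\cdot)\|g_\star(x,\cdot))$ is at most a constant times one plus the integrand in the middle column. Apply the upper bound in (1).

For necessity, take $x=0$, or $x=1$ in the last row. Then $\int e^\varphi g_\star(x,\cdot)\,d\nu<\infty$. The lower bound in (1) and the entropy inequality give
$$
\mathbb E\varphi(Y_0)\le D(x)+\log\int e^{\varphi}g_\star(x,\cdot)\,d\nu .
$$
Finiteness of $\mathbb E\varphi(Y_0)$ implies the stated moment condition, by independence of the noise in the first four rows and by Jensen's inequality in the last.

### 3.2. Nonlinear state-space models

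Condition (C3) was intended for models such as
$$
X_{n+1}=T_\theta(X_n)+\Sigma_\theta(X_n)\zeta_{n+1},\qquad Y_n=X_n+\xi_n,
$$
where $\zeta_n$ has a compactly supported density. Let $\xi_n$ be standard Gaussian. Suppose that $T_\theta(x)$ and $\Sigma_\theta(x)>0$ are continuous in $\theta$ for each $x$. Affine changes of variable act continuously on $L^1$, so (T) holds. Given (B2) and (C4⋆), finite stationary variance therefore yields consistency for every prior with $\theta_\star$ in its support.

Both sides of the threshold occur in this class. Let the true chain be
$$
X_{n+1}=\sqrt{1+aX_n^2}\,\zeta_{n+1},\qquad \zeta_n\sim\mathrm{Unif}[-\sqrt3,\sqrt3],\qquad 0<a<e^2/3.
$$
Here $\mathbb E\log(a\zeta_1^2)=\log(3a)-2<0$. Thus $1+|x|^s$ is a geometric drift function for small $s>0$. Bounded sets are one-step small, so (C4⋆) holds. The stationary variance is finite exactly when $a<1$. Statement (b) of Corollary 4 is therefore true for $a<1$ and false for $1\le a<e^2/3$.

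## 4. A general continuity theorem

This section does not require the HMM structure. Let $\kappa$ be the law of $(X_0,X_1)$. For *deterministic* $x,x'$, define the random variable
$$
\ell_\theta(x,x')=\log q_\theta\big((x,Y_0),(x',Y_1)\big).
$$

**(E1)** $n^{-1}\log p_\star(Y_{1:n})$ converges a.s. to a finite constant $H$, and $\mathbb E\,\ell_\star(x,x')^-<\infty$ for $\kappa$-a.e. $(x,x')$.

**(E2)** $d_\theta(x,x'):=\mathbb E\big(\ell_\star(x,x')-\ell_\theta(x,x')\big)^+\to0$ in $\kappa$-measure as $\theta\to\theta_\star$.

**Theorem 6.** *Assume (E1–2). Assume also either (B3), or (C1–2), (C4⋆) and the first part of (T). Then $h(\theta)\to0$ as $\theta\to\theta_\star$.*

### 4.1. Reductions

We first deal with the initial distribution. Let $\alpha_{\theta,n}(A)$ be the likelihood $p_\theta(Y_{1:n})$ with the integration restricted to $x_n\in A$. There is $n_0\ge1$ such that, for all $\theta$ near $\theta_\star$,
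$$
\pi^X(A)\ge1/2\quad\Longrightarrow\quad\alpha_{\theta,n_0}(A)>0.\tag{2}
$$
Under (B3), take $n_0=1$. For an HMM, let $\eta^X$ be the first marginal of $\eta$ and choose $n_0$ with $\|\eta^XK_\star^{n_0}-\pi^X\|<1/4$. Telescoping and bounded convergence give
$$
\|\eta^XK_\theta^{n_0}-\eta^XK_\star^{n_0}\|\le\sum_{i<n_0}\int\eta^XK_\star^i(dx)\,\|K_\theta(x,\cdot)-K_\star(x,\cdot)\|\to0 .
$$
Since $g_\theta>0$, the measures $\alpha_{\theta,n_0}$ and $\eta^XK_\theta^{n_0}$ have the same null sets. This proves (2).

From time $n_0$ on, we keep only hidden states where $d\pi^X/d\mu>0$. This lowers $p_\theta$ and does not affect the true stationary chain. Dividing $q_\theta$ by $(d\pi^X/d\mu)(x')$ preserves (E1–2), so we may take $\mu=\pi^X$ in the rest of this section.

It suffices to show that every sequence $\theta_j\to\theta_\star$ has a subsequence along which $h\to0$. Pass to a subsequence with $\sum_j\int(1\wedge d_{\theta_j})\,d\kappa<\infty$. Define the common minorants
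$$
q^J=q_\star\wedge\inf_{j\ge J}q_{\theta_j},\qquad q^J\uparrow q^\infty,
$$
and define $\ell^J$ from $q^J$ as above. For $\kappa$-a.e. $(x,x')$,
$$
\mathbb E\big(\ell_\star(x,x')-\ell^J(x,x')\big)\le\sum_{j\ge J}d_{\theta_j}(x,x')\longrightarrow0.\tag{3}
$$
Consequently the sets
$$
S_J=\{(x,x'):\mathbb E\,\ell^J(x,x')^-\le J\}
$$
increase to a set of full $\kappa$-measure.

A law with a density relative to a product measure is absolutely continuous with respect to the product of its marginals. Applying this to the pair $(X_{0:1},Y_{0:1})$, we deduce from (3) that
$$
q^\infty(Z_0,Z_1)=q_\star(Z_0,Z_1)\qquad\mathbb P\text{-a.s.}\tag{4}
$$

For $a<b$ and $J\le\infty$, put
$$
B^J_{a,b}(x_a,x_b)=\int\prod_{i=a+1}^bq^J\big((x_{i-1},Y_{i-1}),(x_i,Y_i)\big)\,\mu^{\otimes(b-a-1)}(dx_{a+1:b-1}).
$$

### 4.2. Bridges of integrable cost

The next lemma adapts the classical construction of small sets [11] to kernels that depend on the observations. Related local Doeblin and integrability properties appear as assumptions in [3].

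**Lemma 7.** *There exist integers $J_0,m$, random sets $C_i\subset\mathsf X$ determined by $Y_{i-1:i+1}$, and integrable variables $\Psi_i\ge0$, both obtained by shifting $C_0$ and $\Psi_0$, such that $\mathbb P(X_0\in C_0)>0$ and, almost surely,*
$$
\mu(C_i)\ge\tfrac12,\qquad B^{J_0}_{i,i+m}(x,x')\ge4e^{-\Psi_i}\quad\text{for all }x\in C_i,\ x'\in C_{i+m}.
$$

*Proof.* Let $s_r^J(x,x')$ be the $\mu^{\otimes(r-1)}$-measure of the paths from $x$ to $x'$ whose $r$ steps all lie in $S_J$. The law of $X_{0:r}$ is absolutely continuous with respect to $\mu^{\otimes(r+1)}$, and almost surely all its steps lie in some $S_J$. Hence the law of $(X_0,X_r)$ is carried by $\bigcup_J\{s^J_r>0\}$.

By (F1), we can choose $r\ge2$, then $J_0$, then $\varepsilon\in(0,1)$, so that
$$
\mu^{\otimes2}\{s_r^{J_0}<\varepsilon\}\le1/24.
$$
Let $C$ consist of those $x$ for which both sections of this exceptional set have measure at most $1/3$. Markov's inequality gives $\mu(C)\ge3/4$. With $m=2r$, for $x,x'\in C$,
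$$
s_m^{J_0}(x,x')=\int s_r^{J_0}(x,v)s_r^{J_0}(v,x')\,\mu(dv)\ge\gamma:=\varepsilon^2/3.
$$

Now set
$$
c_i(x,x')=\mathbf 1_{S_{J_0}}(x,x')\log^-q^{J_0}\big((x,Y_{i-1}),(x',Y_i)\big),
$$
$$
\psi_i=1+\iint c_i\,d\mu^{\otimes2},\qquad u_i(x)=\int\big[c_i(v,x)+c_{i+1}(x,v)\big]\,\mu(dv).
$$
Then $\mathbb E\psi_i\le1+J_0$. For $M\ge4$, define
$$
C_i=\{x\in C:u_i(x)\le M(\psi_i+\psi_{i+1})\}.
$$
Markov's inequality gives $\mu(C_i)\ge1/2$. Almost surely, $u_0$ is finite $\mu$-a.e. The law of $(X_0,Y_{-1:1})$ is absolutely continuous with respect to the product of its two marginals, so $u_0(X_0)<\infty$ a.s. We may therefore fix $M$ with $\mathbb P(X_0\in C_0)>0$.

Take $x\in C_i$ and $x'\in C_{i+m}$. Restrict the integral defining $B^{J_0}_{i,i+m}(x,x')$ to paths with all steps in $S_{J_0}$, a set of measure at least $\gamma$. Jensen's inequality on this set yields
$$
\begin{aligned}
\log B^{J_0}_{i,i+m}(x,x')&\ge\log\gamma-\frac1\gamma\Big(u_i(x)+u_{i+m}(x')+\sum_{l=i+2}^{i+m-1}\psi_l\Big)\\
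&\ge\log\gamma-\frac M\gamma\sum_{l=i}^{i+m+1}\psi_l .
\end{aligned}
$$
Take $\Psi_i=\log(4/\gamma)+(M/\gamma)\sum_{l=i}^{i+m+1}\psi_l$. ∎

### 4.3. Long blocks

For $J_0\le J\le\infty$, let
$$
W^J_{a,b}=\int_{C_a}\int_{C_b}B^J_{a,b}(x,x')\,\mu(dx')\,\mu(dx).
$$
Lemma 7 implies
$$
W^J_{a,a+m}\ge e^{-\Psi_a},\qquad W^J_{a-m,b}\ge e^{-\Psi_{a-m}}W^J_{a,b},\qquad W^J_{a,b+m}\ge e^{-\Psi_b}W^J_{a,b}.\tag{5}
$$
In particular, when $m$ divides $N$,
$$
\log W^J_{0,N}\ge-\sum_{0\le l<N/m}\Psi_{lm}.\tag{6}
$$

**Lemma 8.** *Along the multiples $N$ of $m$, $\ \liminf_N N^{-1}\mathbb E\log W^\infty_{0,N}\ge H$.*

*Proof.* Fix nonnegative multiples $a,a'$ of $m$ and put $b=N-a'$. Write $\pi$ also for the density of the invariant law. Let $F_N$ be the event that

- $X_a\in C_a$ and $X_b\in C_b$;
- $\pi(Z_{a-1})q_\star(Z_{a-1},Z_a)\le N$ and $q_\star(Z_b,Z_{b+1})\le N$;
- $q^\infty=q_\star$ at every step of $Z_{a:b}$.

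By stationarity and (4), the last two requirements hold with probability tending to one.

Integrate the density of $Z_{a-1:b+1}$ over the hidden coordinates on $F_N$. Since $\mu$ is a probability measure, we obtain
$$
p_\star(Y_{a-1:b+1})\,\mathbb P(F_N\mid Y_{a-1:b+1})\le N^2W^\infty_{a,b}.
$$
The probability that $F_N$ occurs while this conditional probability is below $1/N$ is at most $1/N$. Hence, on $\{X_a\in C_a,\ X_b\in C_b\}$ and outside an event of probability $o(1)$,
$$
W^\infty_{a,b}\ge N^{-3}p_\star(Y_{a-1:b+1}).
$$
By (5), passing from $\log W^\infty_{a,b}$ to $\log W^\infty_{0,N}$ costs at most a fixed number of terms $\Psi_i$. Thus (E1) and stationarity give, for every $\delta>0$,
$$
\mathbb P\big(X_a\in C_a,\ X_{N-a'}\in C_{N-a'},\ \log W^\infty_{0,N}<N(H-\delta)\big)\to0.
$$

The $m$th power of the shift and its inverse are ergodic. So, with probability tending to one as $A\to\infty$, uniformly in $N$, there are multiples $a,a'\le A$ of $m$ with $X_a\in C_a$ and $X_{N-a'}\in C_{N-a'}$. A finite union bound now shows that
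$$
\mathbb P\big(\log W^\infty_{0,N}<N(H-\delta)\big)\to0.
$$
By (6), the negative parts of $N^{-1}\log W^\infty_{0,N}$ are uniformly integrable. The lemma follows. ∎

### 4.4. Proof of Theorem 6

We choose the block length first and the truncation level second, as in the truncation theory of nonnegative matrices [14]. Fix $\delta>0$. By Lemma 8, there is a multiple $N$ of $m$ such that, with $T=N+m$,
$$
\mathbb E\log W^J_{0,N}-\mathbb E\Psi_0>T(H-\delta)\tag{7}
$$
for $J=\infty$. By (6) and monotone convergence, (7) also holds for some finite $J\ge J_0$.

Let $j\ge J$ be large enough for (2) to hold at $\theta_j$, and put $n_l=n_0+lT$. In the likelihood, replace $q_{\theta_j}$ by $q^J$ after time $n_0$. Require $x_i\in C_i$ at the times $n_l$ and $n_l+m$, and bound each bridge by Lemma 7. The integral factorizes, giving
$$
p_{\theta_j}(Y_{1:n_k})\ge\alpha_{\theta_j,n_0}(C_{n_0})\prod_{l=0}^{k-1}e^{-\Psi_{n_l}}W^J_{n_l+m,\,n_{l+1}}.
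$$
The first factor is positive by (2). Birkhoff's theorem for the $T$th power of the shift, together with (7) and (E1), gives
$$
\liminf_k n_k^{-1}\log L_{n_k}(\theta_j)\ge-\delta\qquad\text{a.s.}
$$

For general $n$, let $n'$ be the first $n_k\ge n$. The supermartingale property gives
$$
\mathbb P\big(L_{n'}(\theta_j)>n^2L_n(\theta_j)\big)\le n^{-2}.
$$
By the Borel–Cantelli lemma, the lower bound extends to all $n$. Thus $h(\theta_j)\le\delta$ for all large $j$. ∎

## 5. Proof of main results

### 5.1. Preliminaries

We use two standard arguments; see [2] and [6, Section 4].

First, suppose that $h(\theta)\to0$ as $\theta\to\theta_\star$ and that $\theta_\star$ is in the support of $\lambda$. For each $\delta>0$, we have $h<\delta$ on a ball of positive prior mass. Fubini's theorem and Fatou's lemma give $e^{\delta n}\int L_n\,d\lambda\to\infty$ a.s. Under (B2), the posterior mass of every closed set missing $\theta_\star$ then tends to zero. By (F2), the posterior is consistent under every true initial distribution.

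Second, let $G_n\subset\mathsf Y^n$ be such that $Y_{1:n}\in G_n$ eventually, a.s. For nonnegative functions $\bar p_n$, Markov's inequality and the Borel–Cantelli lemma show that
$$
\int_{G_n}\bar p_n\,d\nu^{\otimes n}\le\varepsilon_n\ \text{ for all large }n
\quad\Longrightarrow\quad
\frac{\bar p_n(Y_{1:n})}{p_\star(Y_{1:n})}\le n^2\varepsilon_n\ \text{ eventually, a.s.}\tag{8}
$$

### 5.2. Proof of Proposition 1

For every probability density $f$, the chain rule gives
$$
\int\mathrm{KL}\big(g_\star(x,\cdot)\|f\big)\,\pi^X(dx)=I(X_0;Y_0)+\mathrm{KL}(\mathbb P_{Y_0}\|f).
$$
Take $f=g_\theta(x',\cdot)$ and integrate in $x'$ to obtain the bound. Condition (C3) then forces $I(X_0;Y_0)=0$. Thus the emission law is the same for $\pi^X$-almost every state, and the observations are i.i.d. ∎

### 5.3. Proof of Theorem 2

Since $g_\star>0$, we may replace $\nu$ by the equivalent probability measure $\mathbb P_{Y_0}$. By (F3), $n^{-1}\log p_\star(Y_{1:n})$ then converges to some $H\in[0,\infty]$, and
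$$
D(x)=H+\mathrm{KL}\big(\nu\|g_\star(x,\cdot)\big).
$$
Hence $H<\infty$. Also $\mathbb E\log^+g_\star(x,Y_0)\le\int g_\star(x,\cdot)\,d\nu=1$, so $\mathbb E\log^-g_\star(x,Y_0)\le D(x)+1$. Since $k_\star>0$ $\kappa$-a.e., (E1) holds.

Next,
$$
d_\theta(x,x')\le\log^+\frac{k_\star(x,x')}{k_\theta(x,x')}+\mathbb E\log^+\frac{g_\star(x',Y_0)}{g_\theta(x',Y_0)}.
$$
The first part of (T) implies $k_\theta/k_\star\to1$ in $L^1(\kappa)$, and the second part controls the remaining term. This proves (E2). Theorem 6 and Section 5.1 complete the proof. ∎

### 5.4. Proof of Theorem 3

Write $f=g_\star(x_0,\cdot)$ and define
$$
A_r=\Big\{x:\int\big(g_\star(x,y)/f(y)\big)^{1+1/r}f(y)\,\nu(dy)\le2\Big\},
$$
$$
G_{n,M}=\{f^{\otimes n}\le e^{-Mn}p_\star\}\subset\mathsf Y^n .
$$
By (R), Hölder's inequality and dominated convergence, $A_r\uparrow\mathsf X$. Since $D(x_0)=\infty$, (F3) shows that, for every $M$, $Y_{1:n}\in G_{n,M}$ eventually, a.s.

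If $x_1,\dots,x_n\in A_r$, Hölder's inequality gives
$$
\int_{G_{n,M}}\prod_{i=1}^n g_\star(x_i,y_i)\,d\nu^{\otimes n}\le2^{n}\Big(\int_{G_{n,M}}f^{\otimes n}\,d\nu^{\otimes n}\Big)^{1/(r+1)}\le2^ne^{-Mn/(r+1)}.\tag{9}
$$
The same bound holds for the likelihood of any hidden kernel carried by $A_r$.

**Step 1: a competitor with finite loss.** Fix $r_0$ with $\pi^X(A_{r_0})>0$ and put $\rho=\pi^X(\cdot\mid A_{r_0})$. We also regard $\rho$ as a constant kernel. By (9), there are $m$ and $G\subset\mathsf Y^m$ with probability at least $0.9$ under $\mathbb P$ and at most $0.1$ under the kernel $\rho$. Set $u=1/(10m)$, $c=\log(2/u)$, and
$$
K_\theta=u(2\theta-1)K_\star+\big(1-u(2\theta-1)\big)\rho,\qquad\tfrac12\le\theta\le1.
$$
For $\theta\ge3/4$ we have $K_\theta\ge e^{-c}K_\star$. Therefore
$$
\int_{3/4}^1L_n(\theta)\,d\theta\ge\tfrac14e^{-cn}L_n(0),\tag{10}
$$
and $L_n(0)$ has a positive limit by (F2).

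On $[1/2,1]$ we also have $K_\theta\le(1+u)\bar K$, where $\bar K=(\rho+uK_\star)/(1+u)$. Under $\bar K$, the conditional probability, given the past, that the next $m$ observations lie in $G$ is at most $0.1+mu=0.2$.

Let $G'_n$ be the set where at least a fraction $0.8$ of the first $\lfloor n/m\rfloor$ disjoint blocks lie in $G$. By (F1), $Y_{1:n}\in G_n'$ eventually, a.s. The Azuma–Hoeffding inequality gives
$$
\int_{G'_n}\sup_{\theta\ge1/2}p_\theta\,d\nu^{\otimes n}\le(1+u)^ne^{-0.72\lfloor n/m\rfloor}\le e^{1-0.6n/m}.
$$
By (8), the inequality in (B2) holds on $[1/2,1]$.

**Step 2: the truncated kernels.** Put $K^{(r_0)}=\rho$ and, for $r>r_0$,
$$
T_r(x,\cdot)=K_\star(x,\cdot\cap A_r)+K_\star(x,A_r^c)\rho,\qquad K^{(r)}=(1-1/r)T_r+\rho/r.
$$
Let $M_r=(r+1)(2c+\log4)$. Choose strictly increasing positive integers $N_r$ such that
$$
\mathbb P\big(Y_{1:n}\in G_{n,M_r}\text{ for all }n\ge N_r\big)\ge1-2^{-r}.
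$$
Set $t_{r_0}=1/2$ and $t_r=e^{-2cN_{r+1}}$ for $r>r_0$. Define $K_{t_r}=K^{(r)}$, interpolate linearly between these knots, and put $K_0=K_\star$.

Since $\|K^{(r)}(x,\cdot)-K_\star(x,\cdot)\|\le K_\star(x,A_r^c)+1/r\to0$, assertion 1 holds. Each $K_\theta$ with $\theta>0$ dominates a positive multiple of $\rho$, which gives assertion 2.

For $\theta\in[t_r,1/2]$ we have $K_\theta\le T_r+\rho$. The right side is twice a Markov kernel carried by $A_r$, so (9) yields
$$
\int_{G_{n,M_r}}\sup_{t_r\le\theta\le1/2}p_\theta\,d\nu^{\otimes n}\le4^ne^{-M_rn/(r+1)}=e^{-2cn}.\tag{11}
$$
Together with (8) and Step 1, this proves assertion 3.

**Step 3: the posterior.** For $N_r\le n<N_{r+1}$, put $G_n=G_{n,M_r}$. By the Borel–Cantelli lemma, $Y_{1:n}\in G_n$ eventually, a.s. By (11),
$$
\int_{G_n}\int_0^{1/2}p_\theta\,d\theta\,d\nu^{\otimes n}\le t_r+e^{-2cn}\le2e^{-2cn}.
$$
Now (8) and (10) give $\lambda_n([0,1/2])=O(n^2e^{-cn})$ a.s. None of the choices depends on $\eta$, and (F2) covers all true initial distributions. ∎

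### 5.5. Proof of Theorem 5

**(i)** Take $\nu$ to be counting measure. Condition (E1) follows from the Shannon–McMillan–Breiman theorem and (B3), since the expectation is a finite sum.

For fixed $x,y,y'$, the function $x'\mapsto q_\theta((x,y),(x',y'))$ converges in $L^1(\mu)$ to its positive counterpart at $\theta_\star$. The ratio of the two therefore tends to one in measure under the conditional law $\kappa(dx'\mid x)\ll\mu$. Summing over $y,y'$ and integrating in $x$ proves (E2). Apply Theorem 6 and Section 5.1.

**(ii)** Let $R:(0,1]\to[1,\infty)$ be continuous and decreasing, with $R(0+)=\infty$; it will be specified below. Put
$$
b_\theta=\frac{1+\theta}8,\qquad w_\theta(x)=1\wedge\big(x-R(\theta)\big)^+,\qquad w_0=0.
$$
From $X_n=x$, use one of two rules.

- With probability $1-w_\theta(x)$, draw $Y_{n+1}\sim\mathrm{Bernoulli}(1/2)$. Move to $x+1$ if $Y_{n+1}=1$, and to $0$ otherwise.
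- With probability $w_\theta(x)$, draw $Y_{n+1}\sim\mathrm{Bernoulli}(b_\theta)$. Move to $x+2$ if $Y_{n+1}=1$, and to $x-1$ otherwise.

The kernel is continuous in $\theta$ in total variation at each state. Each symbol has probability at least $1/8$, and at $\theta=0$ the observations are fair coin tosses from every initial state.

For $V(x)=1.1^x$, both rules give
$$
\mathbb E_\theta[V(X_{n+1})\mid X_n=x]\le0.985\,V(x)+0.5.
$$
From any $x\le l$, a run of $l$ zeros leads to state $0$ and has probability at least $2^{-l}$. Harris's theorem [9] therefore gives $V$-geometric ergodicity with constants independent of $\theta$.

Let $\tau_r$ be the first $t\ge r+1$ such that
$$
Y_{t-r}=\dots=Y_t=1\qquad\text{and}\qquad\sum_{i=t+1}^n(3Y_i-1)\ge0\quad\text{for all }n>t.
$$
Under $\mathbb P$ the walk has drift $1/2$, so this event has positive probability for fixed $t$. By ergodicity, $\tau_r<\infty$ a.s. Note that $\tau_r$ does not depend on $R$.

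Suppose that $R(\theta)\le r$. Every hidden path compatible with the data is at a state at least $r+1$ at time $\tau_r$. From then on it obeys the second rule and never falls below $r+1$. All predictive probabilities lie in $[1/8,7/8]$, so the strong law gives
$$
\log L_n(\theta)=-n\Lambda(\theta)+O(\tau_r)+o(n),\qquad\Lambda(\theta)=-\tfrac12\log\big(4b_\theta(1-b_\theta)\big).\tag{12}
$$
The error terms are uniform in $r$ and in such $\theta$. The function $\Lambda$ is continuous and strictly decreasing, with $\Lambda(1)=\frac12\log(4/3)>0$. Thus (B2) holds.

Choose strictly increasing positive integers $N_r$ with $\mathbb P(\tau_r>\sqrt{N_r})\le2^{-r}$. Set $t_1=1$ and $t_r=e^{-N_{r+1}}$ for $r\ge2$. Let $R$ be piecewise linear with $R(t_r)=r$.

Almost surely, for all large $r$ and $N_r\le n<N_{r+1}$, we have $\tau_r\le\sqrt n$. By (12), $\log L_n(\theta)=-n\Lambda(\theta)+o(n)$ uniformly on $[t_r,1]$. On the remaining interval,
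$$
\int_0^{t_r}L_n(\theta)\,d\theta\le t_r(7/4)^n\le\big(7/(4e)\big)^n,
$$
and $\log(4e/7)>\Lambda(1)$. The denominator of the posterior is therefore $e^{-n\Lambda(1)+o(n)}$, while the integral over $[0,1-\varepsilon]$ is exponentially smaller for each $\varepsilon>0$. Hence $\lambda_n\Rightarrow\delta_1$ a.s. ∎

## 6. Conclusion

For ergodic dominated HMMs with positive emissions satisfying (R), finiteness of $D$ marks exactly when the prior conditions of [6] can be replaced by continuity and topological support. The quantity $\overline\Delta$ cannot be made small for dependent data, but its finiteness at the true parameter is enough.

The converse concerns the worst family through a given true model. The families we construct give very little prior mass to small total variation neighborhoods of the truth. A particular family can still be consistent when $D$ is infinite, for instance under (B3) and (B4). All our consistency statements retain (B2), and we have not found an exact criterion without (R).

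Finally, Theorem 5(ii) limits extensions of the same principle toward the observation-driven models proposed in [6]. When the data can force the hidden transitions, bounded observation probabilities and uniform geometric ergodicity do not make topological support sufficient.
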